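# Jointly Calibrated Attribution of Multi-Mode LLM Watermarks: Power Limit and Matching Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A verifier holding $K$ watermark modes can attribute each token by weighting the modes with the pivots of its neighbors. The Type I error is then exact at each token, but the false alarms are dependent. For the BLADE detector with a non-switching chain, we show that their fraction on human text can fail to concentrate. We therefore require *joint calibration*: on every set of null tokens, the reported $p$-values must be stochastically no smaller than independent uniform ones. We determine the optimal correct-label power of jointly calibrated pivot-based detectors on spans of length $(\log K)/R$ as $K\to\infty$. The model is the Gumbel-max watermark with uniformly drawn modes, conditionally independent pivots and a known alternative distribution. Let $I$ be the information per token. The power of the Oracle, which knows the mode, is attainable if and only if $R\le R_{\mathrm c}$, for an explicit $R_{\mathrm c}<I$. For $R_{\mathrm c}<R<I$, the mode can still be identified, yet power must be lost, and we give the exact amount. One detector attains the limit at all $R<I$ without knowing the span boundaries, and it is jointly calibrated for every finite $K$.

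**Index Terms:** Large language models, watermarking, multi-mode attribution, joint calibration, selective inference.

## I. Introduction

The Gumbel-max watermark couples each token of a large language model (LLM) to a secret key [2]. With the key, a verifier computes one pivot per token. On unwatermarked text with distinct contexts, the pivots are modeled as independent and uniform [3]. Uniformity calibrates the test of one token. Independence calibrates any count or sum over a passage.

Zhou, Zhao, Shen and Pu [1] consider a verifier with $K$ keys, or modes, who must label every token. Their BLADE detector estimates the mode from all positions except the one being tested. Its Type I error at that position is exactly $\alpha$, and in their experiments its power comes close to that of an Oracle that knows the mode. This guarantee restores uniformity but not independence. A mode that happens to fit a human-written passage is favored at all of its tokens at once, so false attributions accumulate on one innocent user.

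A direct remedy identifies the mode on one part of a span and tests only the rest. This discards a constant fraction of the power when the span length is of order $\log K$. We ask how far the guarantee of [1] can be strengthened at no cost, and what the least cost is beyond that point.

Several lines of work are related. Limits of single-key localization by coordinatewise rules are derived in [4], and simultaneous bounds on watermark proportions in [5]. The text length needed to identify one of many users is characterized in [6]. In multiple testing, cross-weighting [7], masking [8] and randomized selection [9], [10] separate the data used for a choice from the data used for a test. Our detector draws on masking and on randomized selection. To our knowledge, earlier work gives neither the limit below nor a rule that attains it on all null sets simultaneously.

Under the span model of Section II, the contributions are as follows.

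- We give an example in which BLADE matches the Oracle on watermarked text. On human text, with probability bounded away from zero, it attributes a fixed fraction larger than $\alpha$ of the tokens to a single mode (Proposition 1).
- We prove a finite-sample bound on the power of every jointly calibrated detector, at any finite list of levels (Theorem 1).
- We construct a detector that attains this bound as $K\to\infty$, given the alternative distribution but not the span boundaries (Theorem 2).
- We deduce that joint calibration at one level is asymptotically free exactly up to a critical rate. At no positive rate is it free at all levels together (Corollaries 1 and 2).

Section II gives the model, and Section III formulates the problem. Section IV states the limit, and Section V constructs the detector. Section VI evaluates the formulas, and Section VII concludes.

*Notation:* Logarithms are natural, $x_+=\max\{x,0\}$, and $\operatorname{Leb}$ is Lebesgue measure. Integrals without limits are over $[0,1]$. Inequalities and scalar functions act on vectors componentwise. A Borel set $\mathcal A\subseteq[0,1]^S$ is a *lower set* if $\mathbf x\in\mathcal A$ and $\mathbf 0\le\mathbf x'\le\mathbf x$ imply $\mathbf x'\in\mathcal A$. We write
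$$\mathrm{kl}_+(y\|\alpha)=y\log\frac y\alpha+(1-y)\log\frac{1-y}{1-\alpha}\quad\text{for }y\ge\alpha,$$
and $\mathrm{kl}_+(y\|\alpha)=0$ for $y<\alpha$.

## II. Preliminaries: Pivots and Watermarked Spans

Let $r_{t,j}$ be the pivot of mode $j$ at the unmasked position $t\in\{1,\dots,n\}$. We work with $u_{t,j}=1-r_{t,j}$ and write $\mathbf u_t=(u_{t,1},\dots,u_{t,K})$. If the token retains the watermark of mode $j$, then $u_{t,j}$ has the distribution function [1], [3]
$$T(s)=1-\mathbb E\bigl[(1-s)^d\bigr],$$
where $1/d$ is the next-token probability of the selected token. The mean of $d$ is at most the vocabulary size, and we assume $\Pr(d>1)>0$. Thus $T'$ is continuous on $[0,1]$, strictly decreasing, and positive on $[0,1)$. The Oracle reports the true mode $J$ when $u_{t,J}\le\alpha$, so its power is $T(\alpha)$.

We use the observation model behind the working chain of [1], with arbitrary span boundaries.

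**Assumption 1.** A deterministic *layout* divides the positions into watermarked and unwatermarked intervals, called spans. The watermarked spans receive independent modes, uniform on $\{1,\dots,K\}$. Each of their positions retains the watermark independently with probability $\theta\in(0,1]$. Given the modes and the retained positions, all $u_{t,j}$ are independent. The variable $u_{t,j}$ has distribution $T$ if $t$ retains mode $j$, and it is uniform otherwise.

Within a span of mode $J$, the distribution function and density of $u_{t,J}$ are
$$\Lambda(s)=\theta T(s)+(1-\theta)s,\qquad \lambda=\Lambda'.$$
The information per token and its variance are
$$I=\int\lambda\log\lambda\in(0,\infty),\qquad V=\int\lambda\,(\log\lambda-I)^2<\infty .$$
A span has *rate* $R$ if its length is $\lceil(\log K)/R\rceil$. In all limits, $K\to\infty$ with $T$, $\theta$, $R$ and the test levels fixed.

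## III. Problem Formulation

### A. Token Calibration and Joint Calibration

A detector is a possibly randomized map from the array $(u_{t,j})$ to labels $\hat\jmath_t\in\{1,\dots,K\}$ and $p$-values $p_t\in[0,1]$. At level $\alpha$, it reports $\hat\jmath_t$ if $p_t\le\alpha$. Its correct-label power on a span $D$ of mode $J$ is
$$P_D(\alpha)=\frac1{|D|}\sum_{t\in D}\Pr\bigl(p_t\le\alpha,\ \hat\jmath_t=J\mid t\text{ is retained}\bigr).$$
For a set $S$ of positions, let $\Pr_S$ draw the entries of $\mathbf u_t$, $t\in S$, independently and uniformly, with the pivots outside $S$ held fixed.

**Definition 1.** A detector is *calibrated on $S$* if, for all values of the pivots outside $S$ and every lower set $\mathcal A\subseteq[0,1]^S$,
$$\Pr\nolimits_S\bigl((p_t)_{t\in S}\in\mathcal A\bigr)\le\operatorname{Leb}(\mathcal A).\tag{1}$$
It is *token-calibrated* if this holds for all singletons, and *jointly calibrated* if it holds for all $S$.

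Token calibration is the guarantee of [1, Lemma 3]. Joint calibration bounds the number of false alarms on any null set $S$ stochastically by a $\operatorname{Binomial}(|S|,\alpha)$ variable, whatever surrounds that set. It also gives
$$\mathbb E_S\exp\Bigl(\sum_{t\in S}h(p_t)\Bigr)\le\Bigl(\int e^h\Bigr)^{|S|}\tag{2}$$
for bounded nonincreasing $h$. More generally, every monotone single-key test remains valid when applied to the $p_t$.

The Oracle and calibrated Max-Pivot of [1] are jointly calibrated. A rule that only decides at one level $\alpha$ is covered by taking $p_t\in\{\alpha,1\}$.

### B. Dependent False Alarms of BLADE

Consider BLADE with the true density, the true $\theta$, and persistence probabilities $\rho_0=\rho_1=1$. Its belief is
$$\widehat q_{t,j}=(1-\varepsilon_0)q_{t,j}+\frac{\varepsilon_0}K,\qquad q_{t,j}\propto\prod_{t'\ne t}\lambda(u_{t',j}),\tag{3}$$
with a fixed $\varepsilon_0\in[0,1)$. It reports the mode maximizing $\widehat q_{t,j}T'(u_{t,j})$ when this score exceeds the threshold $c_t$ that gives Type I error $\alpha\in(0,1)$. For a one-span document and $\varepsilon_0=0$, this is the optimal rule of [1, Theorem 1].

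**Proposition 1.** *Let $\theta<1$, $0<R<I$ and $n=\lceil(\log K)/R\rceil$. Put $\lambda_\omega=\lambda^\omega/\int\lambda^\omega$, where $\omega\in(0,1)$ solves $\int\lambda_\omega\log\lambda_\omega=R$, and let*
$$y=\int_0^\alpha\lambda_\omega>\alpha,\qquad \Gamma=\frac{T'(0)\,\lambda(0)}{T'(\alpha)\,\lambda(1)}.$$
*Under Assumption 1, BLADE with belief (3) satisfies the following.*

*(i) If the document is one watermarked span, its power tends to $T(\alpha)$.*

*(ii) If the document is unwatermarked, then for every $\delta>0$,*
$$\liminf_{K\to\infty}\Pr\bigl(\text{at least }(y-\delta)n\text{ tokens are attributed to one mode}\bigr)\ge\Gamma^{-\omega}.$$

*Proof:* See Appendix A. ∎

Under joint calibration, the event in (ii) would have exponentially small probability for $\delta<y-\alpha$. The cause of the failure is that a few modes carry most of the likelihood even on human text, as in the frozen phase of the random energy model [11].

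### C. Jointly Calibrated Attribution Problem

Fix levels $0<\alpha_1<\dots<\alpha_m<1$. We seek the power vectors $(P_D(\alpha_i))_{i\le m}$ that jointly calibrated detectors can attain on a span of rate $R$. We write a power vector as $T(\mathbf s)$ with $s_1\le\dots\le s_m$. Thus $s_i$ is the level at which the Oracle would have the same power.

## IV. Optimal Power Under Joint Calibration

### A. The Power Limit

For $\mathbf c\ge\mathbf 0$, let $h_{\mathbf c}(x)=\sum_ic_i\,\mathbb I\{x\le\alpha_i\}$. For $\mathbf y\in[0,1)^m$, define
$$C(\mathbf y)=\sup_{\mathbf c\ge\mathbf 0}\Bigl\{\mathbf c^\top\mathbf y-\log\int e^{h_{\mathbf c}}\Bigr\}.\tag{4}$$
This is the Chernoff exponent for independent uniform $p$-values to have a fraction at least $y_i$ below each $\alpha_i$. The function $C$ is convex and nondecreasing, with $C(\mathbf 0)=0$. For $m=1$, it equals $\mathrm{kl}_+(y\|\alpha)$.

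For $0<R<I$, call $0\le s_1\le\dots\le s_m$ *$R$-feasible* if
$$s_i\le\alpha_i\ \text{ for all }i,\qquad R+C\bigl(\Lambda(\mathbf s)\bigr)\le I.\tag{5}$$
The second condition divides the $I$ nats of each token between identifying the mode and supporting the reports.

**Theorem 1.** *Under Assumption 1, consider any jointly calibrated detector, even one that knows the layout. Let $D$ be a watermarked span of length $\ell$, and put $s_i=T^{-1}(P_D(\alpha_i))$. Then $s_i\le\alpha_i$ for all $i$, and*
$$\ell\,C\bigl(\Lambda(\mathbf s)\bigr)\le(\ell I-\log K)_++\sqrt{\ell V}+\log2.\tag{6}$$
*Hence, at a rate $R<I$, every limit point of $\mathbf s$ is $R$-feasible. At a rate $R>I$, the power of every detector tends to zero.*

*Proof:* See Appendix B. ∎

The proof uses only token calibration and (2) on the span itself. The next theorem shows that all the other constraints in (1) cost nothing further in the limit.

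**Theorem 2.** *For $0<R<I$, let $\mathbf s(R)$ be $R$-feasible and nonincreasing in $R$. There are detectors, constructed from $K$, $T$, $\theta$, the levels and $\mathbf s(\cdot)$ alone, that are jointly calibrated for every $K$ and $n$. Under Assumption 1, for every $R\in(0,I)$ and every $i$, they satisfy*
$$\liminf_{K\to\infty}\ \inf P_D(\alpha_i)\ge T\bigl(s_i(R)\bigr),$$
*where the infimum is over all $n$, all layouts and all watermarked spans $D$ of rate $R$.*

*Proof:* See Section V and Appendix D. ∎

A single $R_0$-feasible vector is covered by using it for $R\le R_0$ and using $\mathbf 0$ above $R_0$. Thus (5) describes the attainable region exactly.

### B. The Critical Rate

**Corollary 1.** *Under Assumption 1, the optimal asymptotic power of jointly calibrated detectors at one level $\alpha$ and rate $0<R<I$ is*
$$P^\star(R)=\max\bigl\{T(s):\ 0\le s\le\alpha,\ \ \mathrm{kl}_+(\Lambda(s)\|\alpha)\le I-R\bigr\}.\tag{7}$$
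*One sequence of detectors attains it at all these rates. It equals the Oracle power if and only if*
$$R\le R_{\mathrm c}:=I-\mathrm{kl}_+\bigl(\Lambda(\alpha)\|\alpha\bigr),$$
*and $0<R_{\mathrm c}<I$.*

*Proof:* The maximizer in (7) is nonincreasing in $R$, so Theorems 1 and 2 apply. Since $\Lambda(\alpha)>\alpha$, we have $R_{\mathrm c}<I$. Jensen's inequality on $[0,\alpha]$ and on $[\alpha,1]$ is strict because $\lambda$ is strictly decreasing. This gives $R_{\mathrm c}>0$. ∎

For $R_{\mathrm c}<R<I$, the power in Proposition 1(i) is therefore incompatible with joint calibration. No change of prior, score or threshold can provide both.

**Corollary 2.** *Under Assumption 1, for every $R\in(0,I)$ there is a finite list of levels at which no jointly calibrated detectors attain the Oracle powers simultaneously in the limit.*

*Proof:* Let $\bar\lambda$ average $\lambda$ over each cell cut out by the levels. Up to an additive constant, $\log\bar\lambda$ has the form $h_{\mathbf c}$. Hence $C(\Lambda(\boldsymbol\alpha))\ge\int\bar\lambda\log\bar\lambda$. The right side tends to $I$ as the cells shrink, so $\mathbf s=\boldsymbol\alpha$ eventually violates (5). ∎

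## V. From the Power Limit to a Matching Detector

The detector first selects a mode $j$ for a window of positions. On that window, it outputs $p_t=\phi_{\mathbf s}(u_{t,j})$, where
$$\phi_{\mathbf s}(u)=\min\bigl(\{\alpha_i:u\le s_i\}\cup\{1\}\bigr).$$
The difficulty is that the selection uses the same pivots as the output, while (1) must hold for every $S$.

### A. Selection Score

**Lemma 1.** *Let $0\le s_1\le\dots\le s_m$, $s_i\le\alpha_i$ and $\zeta>0$. There is a probability density $g$ on $[0,1]$, with $\log g$ bounded, such that*
$$\int_0^{s_i}g\le\alpha_i\ \text{ for all }i,\qquad\int\lambda\log g\ge I-C\bigl(\Lambda(\mathbf s)\bigr)-\zeta .$$

*Proof:* See Appendix C. ∎

The first property says that $\phi_{\mathbf s}(u)$ remains a valid $p$-value when $u$ is drawn from $g$. Selecting a mode with probability proportional to $\prod_tg(u_{t,j})$ therefore does no harm. For one level with $\Lambda(s)>\alpha$, the construction rescales $\lambda$ to have mass $\alpha$ on $[0,s]$ and mass $1-\alpha$ on $(s,1]$. The score thus keeps the shape of $\lambda$ on each side of the threshold and gives no reward for crossing it.

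The next lemma shows that slightly smaller thresholds absorb the effect of rare events. It is a form of an inequality from reliability theory [13].

**Lemma 2.** *Let $0<\gamma<1$, and let $U_t$, $t\in S$, be independent and uniform. For each $t$, let $\mathbf s_t$ be an ordered threshold vector with $s_{t,i}^\gamma\le\alpha_i$ for all $i$. Then every lower set $\mathcal A$ satisfies*
$$\Pr\bigl((\phi_{\mathbf s_t}(U_t))_{t\in S}\in\mathcal A\bigr)^\gamma\le\operatorname{Leb}(\mathcal A).$$

*Proof:* See Appendix C. ∎

### B. Claims and Their Acceptance

Fix an accuracy parameter $\eta\in(0,1)$. A *block* consists of $b=\lfloor\eta\log K\rfloor$ consecutive positions, and a *frame* consists of $B=\lceil\eta^{-2}\rceil$ consecutive blocks. For integers $k\le B$ with $k\eta I>1$, put
$$R_k=\frac1{(k+2)\eta},\qquad \mathbf s^{(k)}=\Lambda^{-1}\Bigl((1-\sqrt\eta)\,\Lambda\bigl(\mathbf s(R_k)\bigr)\Bigr).$$
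These thresholds are nondecreasing in $k$, and $s^{(k)}_i<\alpha_i$. Call such a $k$ *admissible* if
$$k\eta\bigl[I-C(\Lambda(\mathbf s^{(k)}))\bigr]>1.$$
If $b=0$ or no $k$ is admissible, the detector outputs $p_t=1$ everywhere.

Otherwise, Lemma 1 gives densities $g_k$ for the thresholds $\mathbf s^{(k)}$ and a common $\varepsilon>0$ such that
$$k\eta\int\lambda\log g_k>1+5\varepsilon\quad\text{for all admissible }k.\tag{8}$$
Let $G=\max_k\sup|\log g_k|$. Choose $\gamma\in(0,1)$ with $(s_i^{(k)})^\gamma\le\alpha_i$ for all $i$ and all admissible $k$. None of these constants depends on $K$.

A *claim* $a=(W,j)$ consists of a mode $j$ and a window $W$ of $k$ consecutive blocks in one frame, with $k$ admissible. Each mode has at most $B^2$ claims per frame. The score of a claim and its acceptance probability are
$$z_a=\min_{\text{blocks }\beta\subseteq W}\ \frac k{\log K}\sum_{t\in\beta}\log g_k(u_{t,j}),\qquad \pi_a=\min\Bigl\{1,\frac{(z_a-1-4\varepsilon)_+}\varepsilon\Bigr\}.$$
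If $\pi_a>0$, the product of $g_k(u_{t,j})$ over $W$ exceeds $K^{1+4\varepsilon}$. Hence, for every set $S$ of positions,
$$\pi_a\le w_a(S)\prod_{t\in W\cap S}g_k(u_{t,j}),\qquad w_a(S):=K^{-1-4\varepsilon}\prod_{t\in W\setminus S}g_k(u_{t,j}).\tag{9}$$

### C. Decision Rule

Call a claim *heavy* for $S$ if $w_a(S)>K^{-2\varepsilon}$, and *light* otherwise. Put
$$M_0=\lceil(B\eta+1)/\varepsilon\rceil,\qquad M_1=\lceil B\eta G/\varepsilon\rceil,\qquad M=B^2(M_0+M_1).$$
A subset $S$ of a frame is *safe* if at most $M$ claims of the frame are heavy and the weights $w_a(S)$ of its light claims sum to at most $K^{-\varepsilon}$. Whether $S$ is safe depends only on the pivots outside $S$. Finally, let
$$\xi=(\log K)^{-1/4},\qquad\kappa=\exp\Bigl(-\frac{\varepsilon^2\sqrt{\log K}}{2B^3M^2G^2}\Bigr),\qquad\tau=2^M\bigl(e^{K^{-\varepsilon}}-1+\xi+\kappa^{1-\gamma}\bigr).$$
For fixed $\eta$, we have $\tau\to0$ as $K\to\infty$.

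**Algorithm 1: Jointly calibrated attribution of one document**

1. Divide the positions into frames with a uniformly random offset. Pad the end frames with independent uniform pivots. Initialize $p_t=1$ and $\hat\jmath_t=1$. Run steps 2–5 independently in each frame.
2. Stop if some subset of the frame is unsafe. Otherwise, stop with probability $\tau/(1+\tau)$.
3. Accept each claim $a$ independently with probability $\pi_a$.
4. Scan the accepted claims in a fixed order of nonincreasing window length. Keep a claim if its window is disjoint from those already kept.
5. For each kept claim $(W,j)$ with $k$ blocks and each $t\in W$, set $\hat\jmath_t=j$ and $p_t=\phi_{\mathbf s^{(k)}}(u_{t,j})$.

The two kinds of claims are harmless for different reasons. Light claims are numerous, but (9) bounds their acceptance by a valid change of measure with small total weight. Heavy claims are few, and their acceptance probabilities are nearly constant under $\Pr_S$.

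### D. Computational Complexity

A frame has at most $K^{B\eta}$ subsets and $B^2K$ claims. For fixed $\eta$, the running time is thus linear in $n$ and polynomial in $K$. The degree grows as $\eta\to0$, and $\tau$ decays slowly. The construction establishes the limit and is not intended for small $K$. Its calibration does not require $T$ or $\theta$ to be correct.

## VI. Numerical Examples

Take $\alpha=0.05$ and a next-token distribution that is uniform on $d$ tokens. For $\theta=1$, we have $I=\log d-1+1/d$. The table evaluates (7) at $R=I/2$. The last column is the sample-splitting benchmark $(1-R/I)T(\alpha)$, which spends a fraction $R/I$ of a span with known boundaries on identifying the mode.

| $d$ | $I$ | $R_{\mathrm c}$ | Oracle | $P^\star(I/2)$ | Splitting |
|---|---|---|---|---|---|
| 4 | 0.636 | 0.518 | 18.5% | 18.5% | 9.3% |
| 32 | 2.497 | 0.563 | 80.6% | 63.0% | 40.3% |

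For $d=32$, the Oracle power under joint calibration needs spans about $4.4$ times as long as those that suffice to identify the mode.

For Proposition 1, take $d=4$ and $\theta=0.3$, so that $\Gamma\approx3.17$. At rates close to $I$, BLADE with belief (3) attributes at least $9\%$ of a human-written document to one mode with asymptotic probability above $31\%$. Its Type I error at every token is exactly $5\%$.

## VII. Conclusion

We have determined, in the span model, how far the token-level Type I guarantee of [1] extends to arbitrary sets of tokens. At one level, the extension is asymptotically free up to the rate $R_{\mathrm c}$. Between $R_{\mathrm c}$ and $I$, the best power is (7). The power results assume independent retention and a fixed, known alternative distribution, and they do not cover the boundary rate $R=I$.

## Appendix A: Proof of Proposition 1

Let $Y_j=\sum_t\log\lambda(u_{t,j})$, and let $j^\star$ maximize $Y_j$. Let $\Delta$ be the gap between the two largest $Y_j$, and put $Z=K^{-1}\sum_je^{Y_j-Y_{j^\star}}$.

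*Reduction to one mode.* Omitting one position changes a likelihood ratio between two modes by a factor of at most $\lambda(0)/\lambda(1)$. Thus, for all $t$ and $j\ne j^\star$,
$$\frac{\widehat q_{t,j}}{\widehat q_{t,j^\star}}\le\frac{\lambda(0)}{\lambda(1)}\Bigl(e^{-\Delta}+\frac{\varepsilon_0Z}{1-\varepsilon_0}\Bigr).$$
Fix $v>\log\Gamma$. If $\Delta>v$ and $Z$ is small enough, this ratio is below $T'(\alpha)/T'(0)$. No other mode can then reach the score $\widehat q_{t,j^\star}T'(\alpha)$, so this value is $c_t$. At every position, BLADE then reports $j^\star$ exactly when $u_{t,j^\star}<\alpha$.

*Part (i).* Take $0<2\delta<I-R$. With probability tending to one, $Y_J\ge n(I-\delta)$ by the law of large numbers, and $\sum_{j\ne J}e^{Y_j}\le Ke^{n\delta}$ by Markov's inequality. On this event, $j^\star=J$, $\Delta\to\infty$ and $Z\to0$. So BLADE agrees with the Oracle.

*Part (ii).* Let $\chi(\omega)=\log\int\lambda^\omega$. The function $\omega\chi'(\omega)-\chi(\omega)=\int\lambda_\omega\log\lambda_\omega$ increases strictly from $0$ to $I$ on $[0,1]$, so $\omega$ is well defined. Since $\lambda_\omega$ is strictly decreasing, $y>\alpha$. Put $x_0=\chi'(\omega)$.

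The $Y_j$ are independent sums of bounded, continuously distributed i.i.d. variables. Let $H(x)=\Pr(Y_1>x)$. Petrov's theorem for nonlattice sums [14] states that, uniformly for $\nu$ in compact subsets of $(0,\infty)$,
$$H\bigl(n\chi'(\nu)\bigr)=(1+o(1))\,\frac{e^{-n[\nu\chi'(\nu)-\chi(\nu)]}}{\nu\sqrt{2\pi n\chi''(\nu)}}.$$
Hence $KH(nx)$ tends to infinity for $x<x_0$ and to zero for $x>x_0$. The two largest values therefore satisfy $Y_{(1)}/n\to x_0$ and $Y_{(2)}/n\to x_0$ in probability. The same formula gives $H(nx+v)/H(nx)\to e^{-\omega v}$ whenever $x\to x_0$.

Given $Y_{(2)}$, the maximum has the law of $Y_1$ conditioned to exceed $Y_{(2)}$. By bounded convergence,
$$\Pr(\Delta>v)=\mathbb E\,\frac{H(Y_{(2)}+v)}{H(Y_{(2)})}\to e^{-\omega v}.$$
For $\chi'(0)<x<x_0$, the variable $Z$ is at most $e^{nx-Y_{(1)}}$ plus the fraction of modes with $Y_j>nx$. Both terms tend to zero in probability.

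It remains to count the reports. Consider the modes with $Y_j\ge n(x_0-\delta^2)$ for which fewer than $(y-\delta)n$ of the $u_{t,j}$ lie below $\alpha$. By a change of measure to $\lambda_\omega$ and Hoeffding's inequality, their expected number is at most
$$Ke^{n\chi(\omega)-\omega n(x_0-\delta^2)}e^{-2n\delta^2}\le e^{-n\delta^2}.$$
So, with probability tending to one, $j^\star$ has at least $(y-\delta)n$ values below $\alpha$. The reduction gives the lower bound $e^{-\omega v}$. Let $v\downarrow\log\Gamma$. ∎

## Appendix B: Proof of Theorem 1

*Fraction of reports.* Fix $i$ and $t\in D$. Condition on $J$ and on the pivots outside $t$, which together are independent of retention at $t$. Let $x$ be the probability of $p_t\le\alpha_i$ when $\mathbf u_t$ is uniform. Token calibration gives $x\le\alpha_i$.

If $t$ is retained, $\mathbf u_t$ has the density $T'(u_{t,J})$. By the Neyman–Pearson lemma, the probability of $p_t\le\alpha_i$ is then at most $T(x)$. Let $\bar x$ be the average of $x$ over the conditioning and over $t\in D$. Concavity gives $T(s_i)\le T(\bar x)$, so $s_i\le\bar x\le\alpha_i$. Consequently,
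$$\frac1\ell\sum_{t\in D}\Pr(p_t\le\alpha_i)\ge\theta T(s_i)+(1-\theta)\bar x\ge\Lambda(s_i).\tag{10}$$

*Divergence from the null.* Let $\mathbb P_1$ be the law of all pivots. Let $\mathbb P_0$ be the same law with the pivots in $D$ replaced by independent uniform ones. Under both laws, the pivots in $D$ are independent of the rest. Hence
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1K\sum_jL_j,\qquad L_j=\prod_{t\in D}\lambda(u_{t,j}).$$
Given $J$ and $L_J$, every other $L_j$ has mean one. Jensen's inequality, used as in soft-covering arguments [12], gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\mathbb E\log\Bigl(1+\frac{L_J}K\Bigr)\le\log2+\mathbb E(\log L_J-\log K)_+.$$
Since $\log L_J$ has mean $\ell I$ and variance $\ell V$, this is at most the right side of (6).

*Combination.* Apply (10), then the inequality $\mathbb E_1X\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^X$, and then (2). For all $\mathbf c\ge\mathbf 0$,
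$$\ell\,\mathbf c^\top\Lambda(\mathbf s)\le\mathbb E_1\sum_{t\in D}h_{\mathbf c}(p_t)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\ell\log\int e^{h_{\mathbf c}}.$$
Taking the supremum over $\mathbf c$ proves (6). The statement on limit points follows because $C$, a supremum of affine functions, is lower semicontinuous.

*Rates above $I$.* For any detector and any $z>0$,
$$\Pr(\hat\jmath_t=J)\le\Pr(L_J>z)+\frac1K\sum_j\mathbb E_0\bigl[L_j\,\mathbb I\{L_j\le z,\ \hat\jmath_t=j\}\bigr]\le\Pr(L_J>z)+\frac zK.$$
Both terms tend to zero for $z=e^{\ell(I+R)/2}$. Conditioning on retention multiplies the bound by at most $1/\theta$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\mathbf y=\Lambda(\mathbf s)$, so that $y_i<1$. The objective in (4) is at most $-\sum_ic_i(1-y_i)-\log\alpha_1$, and hence it has a maximizer $\mathbf c$. Let $q=e^{h_{\mathbf c}}/\int e^{h_{\mathbf c}}$, with distribution function $Q$. The first-order conditions give $Q(\alpha_i)\ge y_i$, with equality when $c_i>0$. Therefore $\int q\log q=C(\mathbf y)$.

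The distribution function $F=Q^{-1}\circ\Lambda$ satisfies $F(s_i)\le\alpha_i$ and has the bounded density $\tilde g=\lambda/(q\circ F)$. If $u$ has density $\lambda$, then $F(u)$ has density $q$. Thus
$$\int\lambda\log\tilde g=I-\int q\log q=I-C(\mathbf y).$$
Since $s_i\le\alpha_i$, the density $g=e^{-\zeta}\tilde g+1-e^{-\zeta}$ has all the stated properties. ∎

*Lemma 2.* Let $h\ge0$ be bounded and nonincreasing on $[0,1]$, and put $\alpha_{m+1}=1$. Then
$$h(\phi_{\mathbf s}(U))^\gamma=h(1)^\gamma+\sum_i\bigl[h(\alpha_i)^\gamma-h(\alpha_{i+1})^\gamma\bigr]\mathbb I\{U\le s_i\}.$$
Minkowski's inequality in $L^{1/\gamma}$ and $s_i^\gamma\le\alpha_i$ give
$$\bigl(\mathbb E\,h(\phi_{\mathbf s}(U))\bigr)^\gamma\le h(1)^\gamma+\sum_i\bigl[h(\alpha_i)^\gamma-h(\alpha_{i+1})^\gamma\bigr]\alpha_i\le\int h^\gamma .$$
For a nonincreasing function of several variables, apply this to its expectation over all coordinates but the first, and use induction inside the integral. Taking the indicator of $\mathcal A$ proves the lemma. ∎

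## Appendix D: Proof of Theorem 2

### 1) Joint Calibration

Fix $S$, the pivots outside $S$, the offset and the padding. The outputs of different frames are then independent. Sections of lower sets are lower sets, so we may replace the outputs by uniform variables one frame at a time. It therefore suffices to treat a set $S$ within one frame.

Let $\mu=\operatorname{Leb}(\mathcal A)$. If $\mathcal A$ contains the all-ones vector, then $\mu=1$ and (1) is trivial. Otherwise, a frame that stops in step 2 has its output outside $\mathcal A$. The fixed pivots determine whether $S$ is safe, so we may assume that it is. It remains to show that steps 3–5, run unconditionally, give an output in $\mathcal A$ with probability at most $(1+\tau)\mu$.

For a family $\mathcal F$ of claims with disjoint windows, let $\mathbf p^{\mathcal F}$ be the output that step 5 would produce on $S$.

*Families containing a light claim.* Let $\mathcal L\ne\emptyset$ be the set of light claims of $\mathcal F$. Keeping $\mathcal F$ requires accepting all of $\mathcal L$. By (9),
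$$\Pr\nolimits_S\bigl(\mathcal F\text{ is the kept family},\ \mathbf p^{\mathcal F}\in\mathcal A\bigr)\le\widetilde{\Pr}\bigl(\mathbf p^{\mathcal F}\in\mathcal A\bigr)\prod_{a\in\mathcal L}w_a(S).$$
Here $\widetilde\Pr$ gives $u_{t,j}$ the density $g_k$ for each $(W,j)\in\mathcal L$ and $t\in W\cap S$, and leaves the other pivots on $S$ uniform. It is a product probability measure because the windows are disjoint.

Under $\widetilde\Pr$, the coordinates of $\mathbf p^{\mathcal F}$ are independent. Each is stochastically no smaller than a uniform variable, by Lemma 1 and $s_i^{(k)}\le\alpha_i$. Hence $\widetilde\Pr(\mathbf p^{\mathcal F}\in\mathcal A)\le\mu$. The heavy part of $\mathcal F$ has at most $2^M$ choices, so these families contribute at most
$$2^M\mu\Bigl(\prod_{a\text{ light}}\bigl(1+w_a(S)\bigr)-1\Bigr)\le2^M\bigl(e^{K^{-\varepsilon}}-1\bigr)\mu.\tag{11}$$

*Families of heavy claims.* For a set $\mathcal H$ of heavy claims, let $\mathcal F(\mathcal H)$ be the result of applying step 4 to $\mathcal H$ alone. Deleting claims that are not kept does not change the result of step 4. So, if the kept family has no light claim, it equals $\mathcal F(\mathcal H)$ for the set $\mathcal H$ of accepted heavy claims.

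Let $\psi_{\mathcal H}$ be the probability, given the pivots, that the accepted heavy claims are exactly $\mathcal H$. It is a product of at most $M$ factors $\pi_a$ or $1-\pi_a$, and $\sum_{\mathcal H}\psi_{\mathcal H}=1$. Changing one vector $\mathbf u_t$ changes each $\pi_a$ by at most $2BG/(\varepsilon\log K)$. It therefore changes $\psi_{\mathcal H}$ by at most $c=2MBG/(\varepsilon\log K)$. Since $|S|\le B\log K$, McDiarmid's bounded-differences inequality [15] gives
$$\Pr\nolimits_S\bigl(\psi_{\mathcal H}>\mathbb E_S\psi_{\mathcal H}+\xi\bigr)\le e^{-2\xi^2/(|S|c^2)}\le\kappa .$$

Put $\nu=\Pr_S(\mathbf p^{\mathcal F(\mathcal H)}\in\mathcal A)$. Lemma 2, with zero thresholds at uncovered positions, gives $\nu\le\nu^\gamma\le\mu$. Since $\min\{\nu,\kappa\}\le\nu^\gamma\kappa^{1-\gamma}$,
$$\mathbb E_S\bigl[\psi_{\mathcal H}\,\mathbb I\{\mathbf p^{\mathcal F(\mathcal H)}\in\mathcal A\}\bigr]\le(\mathbb E_S\psi_{\mathcal H}+\xi)\nu+\min\{\nu,\kappa\}\le\bigl(\mathbb E_S\psi_{\mathcal H}+\xi+\kappa^{1-\gamma}\bigr)\mu .$$
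Summing over the at most $2^M$ sets $\mathcal H$ and adding (11) gives $(1+\tau)\mu$. This proves (1) for every $K$ and $\eta$.

### 2) All Subsets Are Safe With High Probability

Fix $\eta$ and a frame, and condition on the span modes. Under Assumption 1, all pivots are then independent. Call a mode *major* if its spans cover more than $(\varepsilon/G)\log K$ positions of the frame, and *minor* otherwise. There are at most $M_1$ major modes.

Fix $S$. A factor $g_k(u_{t,j})$ has mean one outside the spans of mode $j$, and it is at most $e^G$ inside them. Every claim of a minor mode thus has $\mathbb E\,w_a(S)\le K^{-1-3\varepsilon}$. By Markov's inequality, a given minor mode has a heavy claim with probability at most $B^2K^{-1-\varepsilon}$.

More than $M$ heavy claims require at least $M_0$ such minor modes. By independence, this has probability at most
$$(B^2K^{-\varepsilon})^{M_0}\le B^{2M_0}K^{-B\eta-1}.\tag{12}$$

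Next, let $X_j$ be the total weight of the light claims of mode $j$, divided by $B^2K^{-2\varepsilon}$. The $X_j$ are independent, lie in $[0,1]$, and satisfy $\sum_j\mathbb EX_j\le M_1+1$. Since $e^x\le1+2x$ on $[0,1]$, the light weights sum to more than $K^{-\varepsilon}$ with probability
$$\Pr\Bigl(\sum_jX_j>K^\varepsilon/B^2\Bigr)\le\exp\bigl(2M_1+2-K^\varepsilon/B^2\bigr).\tag{13}$$
Both (12) and (13) still tend to zero after a union bound over the at most $K^{B\eta}$ sets $S$.

### 3) Power

Let $D$ be a span of rate $R<I$, with length $\ell$ and mode $J$. A frame boundary cuts it with probability at most $\ell/(Bb)$. Fix an offset for which $D$ lies in one frame, and consider the following events in that frame.

- **(a)** The frame passes step 2, and no other span meeting it has mode $J$.
- **(b)** Every claim $(W,J)$ with $W\subseteq D$ is accepted.
- **(c)** For every accepted claim $(W,j)$, each block of $W$ meets a span of mode $j$.

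Event (a) has probability tending to one, by part 2 and because $\tau\to0$ and $Bb/K\to0$. So does (b), by (8) and the law of large numbers on finitely many blocks.

For (c), condition on the span modes. By (9), the modes absent from the frame have at most $B^2K^{-4\varepsilon}$ accepted claims in expectation. At most $Bb$ modes are present. A claim of such a mode that violates (c) contains a block on which its pivots are uniform. Its acceptance requires the product of $g_k$ over that block to exceed $K^{1/B}$. By Markov's inequality, these claims contribute at most $B^3bK^{-1/B}$.

Thus (a)–(c) hold except with probability $e_K(\eta)$, where $e_K(\eta)\to0$ for fixed $\eta$. This bound does not depend on the layout, the offset, the span or $R$.

Let $W^\star$ be the union of the $k$ blocks contained in $D$. Since $\ell<(k+2)b$, we have $(k+2)\eta>1/R$, that is, $R_k<R$. For small $\eta$, this also gives $k\eta I>1$. Convexity of $C$ and feasibility of $\mathbf s(R_k)$ give $C(\Lambda(\mathbf s^{(k)}))\le(1-\sqrt\eta)(I-R_k)$. Therefore
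$$k\eta\bigl[I-C(\Lambda(\mathbf s^{(k)}))\bigr]\ge\sqrt\eta\,k\eta I+(1-\sqrt\eta)\frac k{k+2}\ge1+\sqrt\eta\Bigl(\frac IR-1-2\eta I\Bigr)-2\eta R.$$
The right side exceeds one when $\eta$ is below a constant depending only on $R$ and $I$. Then $k$ is admissible, and $(W^\star,J)$ is accepted on event (b).

By step 4, some kept claim $(W,j)$ overlaps $W^\star$ and has at least $k$ blocks. By (a) and (c), $j=J$ and every block of $W$ meets $D$. Hence $|W\cap D|\ge(k-2)b>\ell-4b$. The thresholds of this claim are at least
$$\mathbf s^\eta=\Lambda^{-1}\bigl((1-\sqrt\eta)\Lambda(\mathbf s(R))\bigr).$$
So all but at most $4b$ of the retained positions of $D$ with $u_{t,J}\le s_i^\eta$ are correctly reported at level $\alpha_i$. The expected number of such retained positions is $\theta\ell\,T(s_i^\eta)$, which gives
$$P_D(\alpha_i)\ge T(s_i^\eta)-\frac1\theta\Bigl(\frac{4b}\ell+\frac\ell{Bb}+e_K(\eta)\Bigr).$$

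Finally, let $\eta=\eta_K\to0$ slowly enough that $e_K(\eta_K)\to0$ and $\eta_K\log K\to\infty$. This choice does not depend on $R$. For each fixed $R$, both $b/\ell$ and $\ell/(Bb)$ are $O(\eta_K)$, and $\mathbf s^{\eta_K}\to\mathbf s(R)$. ∎
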